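# On the leverage threshold for the Tracy-Widom law in sparse sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random projections compress a tall $n\times d$ dataset in a single pass. Their success probability can be predicted by treating the projection as Gaussian, which leads to a Tracy-Widom approximation. We determine where this approximation breaks down for the Clarkson-Woodruff sketch when the sketch size is proportional to $d$. Under a regularity condition on the leverage scores $\ell_i$, both extreme eigenvalues have Tracy-Widom limits after an explicit correction that is quadratic in $\sum_i\ell_i^2$. The correction can be omitted if and only if $\sum_i\ell_i^2=o(d^{2/3})$, which for equal leverage scores means $n\gg d^{4/3}$. It follows that a sparse sign sketch with $s$ entries per column obeys the Gaussian approximation on every dataset if and only if $s\gg d^{1/3}$.

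## 1 Introduction

A sketching algorithm replaces an $n\times d$ dataset $A$ by the $k\times d$ matrix $SA$, where $S$ is random and $k\ll n$. The replacement is successful when $S$ nearly preserves lengths in the column space of $A$. For a Gaussian $S$ the probability of success does not depend on the data, but the product is expensive to form. The sketch of Clarkson and Woodruff (2013) needs only one addition per entry of $A$, and its probability of success does depend on the data.

Ahfock et al. (2022) approximate the Gaussian success probability by the Tracy-Widom law. They also show that, for fixed $k$ and $d$, the Clarkson-Woodruff sketch behaves like the Gaussian sketch when the largest leverage score tends to zero. They suggest that this condition might still suffice when $d$ grows. In their genetic example the approximation is visibly inaccurate at about 400,000 rows, and accurate once the dataset is enlarged tenfold by resampling. This raises a quantitative question. How tall must a dataset be, and which feature of it governs the first departure from Gaussian behavior?

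We find that the governing feature is the sum of the squared leverage scores. Our main result is a Tracy-Widom limit with an explicit displacement of the two spectral edges (Theorem 1). It applies to deterministic datasets below, at and slightly beyond the point where the displacement becomes visible. It gives corrected formulas for the embedding probability and for the convergence probability of a sketched solver (Theorem 2). It also gives a necessary and sufficient condition, in terms of leverage and sparsity, for the Gaussian approximation to hold uniformly over datasets (Theorem 3).

Results for sparse matrices with independent entries would suggest that the leverage scores must be smaller than $d^{-2/3}$. The true threshold is $d^{-1/3}$, because the displacement has no linear term.

## 2 Sketching

### 2.1 Data-oblivious sketches

We consider three distributions for the $k\times n$ matrix $S$.

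- The **Gaussian sketch** has independent $N(0,1/k)$ entries.
- The **Clarkson-Woodruff sketch** has independent columns. Column $i$ is $\pm e_{a_i}$, with a fair sign and an independent uniform index $a_i\in\{1,\dots,k\}$.
- The **sparse sign sketch** of order $s$ is $s^{-1/2}(S_1+\dots+S_s)$, for independent Clarkson-Woodruff sketches $S_1,\dots,S_s$. It has at most $s$ nonzero entries per column.

**Definition 1.** The matrix $S$ is an $\epsilon$-subspace embedding for $A$ if $\big|\|SAx\|^2-\|Ax\|^2\big|\le\epsilon\|Ax\|^2$ for every $x\in\mathbb R^d$.

### 2.2 Operating characteristics

Let $A$ have rank $d$, and let $U$ be its $n\times d$ matrix of left singular vectors, with rows $u_i^{\mathsf T}$. The leverage scores are $\ell_i=\|u_i\|^2$, and they sum to $d$. Put
$$m=\max_i\ell_i,\qquad L=\frac1d\sum_i\ell_i^2 .$$
Then $d/n\le L\le m\le1$.

Write $\lambda_{\max}$ and $\lambda_{\min}$ for the extreme eigenvalues of $U^{\mathsf T}S^{\mathsf T}SU$. The embedding probability is
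$$\psi(\epsilon)=\Pr(1-\epsilon\le\lambda_{\min},\ \lambda_{\max}\le1+\epsilon).$$
The same eigenvalues govern the least squares iteration
$$\beta^{(t+1)}=\beta^{(t)}+(A^{\mathsf T}S^{\mathsf T}SA)^{-1}A^{\mathsf T}(y-A\beta^{(t)}),\tag{1}$$
which converges from every starting point exactly when $\lambda_{\min}>1/2$.

## 3 Gaussian approximation

### 3.1 Random matrix theory

All limits are taken as $d\to\infty$, with $\alpha=d/k$ converging to a point of $(0,1)$. Define
$$z_\pm=1\pm\sqrt\alpha,\qquad \sigma_\pm=\sqrt\alpha\,z_\pm^{4/3}d^{-2/3}.$$
For the Gaussian sketch, Johnstone (2001) and Feldheim and Sodin (2010) give
$$\frac{\lambda_{\max}-z_+^2}{\sigma_+}\xrightarrow{d}F_1,\qquad \frac{z_-^2-\lambda_{\min}}{\sigma_-}\xrightarrow{d}F_1,\tag{2}$$
where $F_1$ is the Tracy-Widom distribution. The resulting approximation to the embedding probability is
$$\widehat\psi(\epsilon)=F_1\!\left(\frac{1+\epsilon-z_+^2}{\sigma_+}\right).$$
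Ahfock et al. (2022) base their version on the asymptotically equivalent constants of Ma (2012).

### 3.2 Universality

For arbitrary subspaces, sparse sketches are known to attain the Gaussian sketch size up to constant factors (Chenakkod et al., 2024; Heidary, 2026). The universality theorem of Brailovskaya and van Handel (2024) locates the edges of the Clarkson-Woodruff spectrum to within $m^{1/6}$, up to logarithms. Near the threshold studied here, this is much coarser than the scale $d^{-2/3}$ in (2).

The closest result on that scale is due to Hwang et al. (2019), following Lee and Schnelli (2018). They consider matrices with independent entries and about $s$ nonzeros per column, which corresponds to sketching a coordinate subspace. For $s\ge d^{1/3+\theta}$, with $\theta>0$, they obtain a Tracy-Widom limit displaced by order $1/s$. The Gaussian centering therefore requires $s\gg d^{2/3}$ in their model. Dzahini and Wild (2022) also obtain Tracy-Widom limits for hashing-like matrices with independent entries.

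Recent local laws and edge limits allow dependence within a row, assuming independent rows and concentration of quadratic forms (Fan et al., 2026; Chen and Lyu, 2026; see also arXiv:2612.24223). The rows of a Clarkson-Woodruff sketch $SU$ are dependent. Their squared norms also have variance at least $\alpha L(1-1/k)$, which at our threshold exceeds the Gaussian value by a factor of order $d^{2/3}$.

## 4 Sparse sketches

### 4.1 Asymptotics

The following condition has two parameters $\gamma,\tau>0$. It allows some leverage scores to be far larger than $d^{-1/3}$, and it involves the dataset only through its leverage scores.

**Assumption 1.** The leverage scores satisfy $\max_i\ell_i\le d^{-\gamma}$ and $\sum_i\ell_i^3\le d^{1/3+\tau}$.

The second inequality holds whenever $m\le d^{-1/3+\tau/2}$.

**Theorem 1.** *For every $\gamma>0$ there is a $\tau>0$ with the following property. Apply the Clarkson-Woodruff sketch to any sequence of datasets satisfying Assumption 1, and set*
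$$\mu_\pm=(1\pm\sqrt\alpha)^2\left(1\pm\frac{L^2}{\sqrt\alpha}\right).$$
*Then*
$$\frac{\lambda_{\max}-\mu_+}{\sigma_+}\xrightarrow{d}F_1,\qquad\frac{\mu_--\lambda_{\min}}{\sigma_-}\xrightarrow{d}F_1 .$$

Proofs of all three theorems appear in the supplementary material.

**Theorem 2.** *In the setting of Theorem 1,*
$$\sup_{\epsilon>0}\left|\psi(\epsilon)-F_1\!\left(\frac{1+\epsilon-\mu_+}{\sigma_+}\right)\right|\to0,$$
*and the iteration (1) converges from every starting point with probability $F_1\big((\mu_--1/2)/\sigma_-\big)+o(1)$. Moreover,*
$$\sup_{\epsilon>0}|\psi(\epsilon)-\widehat\psi(\epsilon)|\to0\quad\text{if and only if}\quad\sum_i\ell_i^2=o(d^{2/3}).$$

**Remark 1.** The absence of a term linear in $L$ has a geometric explanation. Singular values are unchanged by rotations of $\mathbb R^k$, so they cannot reveal that a single column of $S$ points along a coordinate axis. It takes two columns to reveal the axes. Lemma S.1 turns this observation into a sum over pairs of observations, with weights $\ell_i^2\ell_j^2/k$.

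### 4.2 Sparse sign sketch

A sparse sign sketch is a Clarkson-Woodruff sketch of a replicated dataset. This leads to a criterion that needs no regularity assumption.

**Theorem 3.** *Let $s=s_d\ge1$ and $m_d\in(0,1]$ be arbitrary sequences. Let $\mathcal D_d$ be the set of datasets of rank $d$, with any number of rows, whose leverage scores are at most $m_d$. For the sparse sign sketch of order $s$,*
$$\sup_{A\in\mathcal D_d}\ \sup_{\epsilon>0}|\psi(\epsilon)-\widehat\psi(\epsilon)|\to0\quad\text{if and only if}\quad\frac{d^{1/3}m_d}{s}\to0 .$$

With $s=1$, the exact condition for the Clarkson-Woodruff sketch is $m_d=o(d^{-1/3})$. A vanishing maximum leverage score is therefore not enough when $d$ grows. With $m_d=1$, the Gaussian approximation holds for all datasets exactly when $s/d^{1/3}\to\infty$.

## 5 Example

In Tracy-Widom units, the displacement of the upper edge is
$$\frac{\mu_+-z_+^2}{\sigma_+}=\frac{(1+\sqrt\alpha)^{2/3}}{\alpha}\,d^{2/3}L^2 .$$
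Consider the design matrix of a one-way layout with $d$ groups of $r$ observations, for which $L=1/r$. With $d=1000$ and $k=20d$, the displacement is about $0.92$ when $r=50$ and about $0.06$ when $r=200$. The standard deviation of $F_1$ is about $1.27$. These figures are evaluations of the asymptotic formula, not simulations. Replicating any dataset ten times divides its displacement by one hundred.

## 6 Conclusion

The Tracy-Widom approximation for the Clarkson-Woodruff sketch remains valid until the leverage scores reach order $d^{-1/3}$. At that point the limiting distribution keeps its shape, and both edges move outward by an amount determined by $\sum_i\ell_i^2$. Our exponent $\tau$ is small and has not been optimized. We do not identify the limit far beyond the threshold, and the argument does not cover the Hadamard sketch.

## Supplementary Material

We use the Green function comparison method of Erdős et al. (2012). The induction over scales in Lemma S.3 follows an idea of Knowles and Yin (2017). Moving the edge along the interpolation follows Lee and Schnelli (2018). The main new ingredient is the pair expansion in Lemma S.1.

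### S.1 Notation and random matrix theory

Fix $\gamma$. The constant $\tau$ will be taken sufficiently small in terms of $\gamma$. Discard rows with $\ell_i=0$ and put $v_i=u_i/\|u_i\|$, so that $\sum_i\ell_iv_iv_i^{\mathsf T}=I_d$. Define
$$\Lambda=d^{-1/3+\tau},\qquad\pi_i=\frac{\ell_i^2}{d\Lambda}.$$
Since $\sum_i\ell_i^3\le d\Lambda^2$, the Cauchy-Schwarz inequality gives
$$\sum_i\pi_i=\frac L\Lambda\le1,\qquad\sum_i\pi_i|v_i^{\mathsf T}y|\le\frac{\|y\|}{\sqrt d}\quad(y\in\mathbb C^d).\tag{S.1}$$

Let $\Gamma$ be a $k\times d$ matrix of independent $N(0,1/k)$ variables, independent of $S$. For $t\in[0,1]$ put
$$Y_t=\sqrt t\,SU+\sqrt{1-t}\,\Gamma=\sum_iZ_i+\sqrt{1-t}\,\Gamma,\qquad Z_i=\xi_ie_{a_i}v_i^{\mathsf T},\quad\xi_i=\pm\sqrt{t\ell_i}.$$
Write $Y^i=Y_t-Z_i$ and $Y^{ij}=Y_t-Z_i-Z_j$. Each of these matrices has exchangeable rows.

The dilation and resolvent of a $k\times d$ matrix $Y$ are
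$$H=\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix},\qquad G(z)=(H-z)^{-1}.$$
We write $G$, $G^{ij}$ and $G'$ for the resolvents of $Y_t$, $Y^{ij}$ and $Y'$. We regard $\mathbb R^k$ and $\mathbb R^d$ as orthogonal subspaces of $\mathbb R^{k+d}$ and put $G_{xy}=x^{\mathsf T}Gy$. A *test vector* is one of $e_1,\dots,e_k\in\mathbb R^k$, or a deterministic unit vector in $\mathbb R^d$.

The notation $X\prec B$ means that $\Pr(|X|>d^\theta B)\le d^{-D}$ for all fixed $\theta,D>0$ and large $d$. Such bounds are uniform in $t$, $z$, indices and test vectors. The resolvent expressions below are bounded deterministically by powers of $d$, so exceptional events contribute negligibly to their expectations. We never take a union bound over $i$, so $n$ is unrestricted. Exponents denoted by $C$ are absolute constants.

Besides (2), we use two published results.

**Theorem S.1** (Bloemendal et al., 2014, Theorem 2.10). *Each ordered eigenvalue of $\Gamma^{\mathsf T}\Gamma$ differs from the corresponding quantile of the Marchenko-Pastur law on $[z_-^2,z_+^2]$ by an amount $\prec d^{-2/3}$.*

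**Theorem S.2** (Brailovskaya and van Handel, 2024, Theorem 2.6). *Let $X$ be an $N\times N$ deterministic self-adjoint matrix plus a sum of independent centered self-adjoint matrices of norm at most $R$. Put $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|x^*(X-\mathbb EX)y|^2$. With probability at least $1-Ne^{-u}$, the Hausdorff distance between the spectrum of $X$ and that of a Gaussian matrix with the same mean and covariance is at most $C(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru)$.*

### S.2 Interpolation

Call a function $\Phi:\mathbb R^{k\times d}\to\mathbb R$ *invariant* if $\Phi(OY)=\Phi(Y)$ for all orthogonal $O$ fixing $e_k$. Let $D_V$ be the derivative in direction $V$, and put
$$\partial_{ai}=D_{e_av_i^{\mathsf T}},\qquad\mathcal A_{ij}=\partial_{1i}^3\partial_{2i}\big(\partial_{1j}^3\partial_{2j}-\partial_{1j}\partial_{2j}^3\big).$$
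For $i\ne j$, define two sets $\mathcal M_{ij}\subset\mathcal N_{ij}$ by
$$\begin{aligned}\mathcal N_{ij}&=\{Y_t+xv_i^{\mathsf T}+yv_j^{\mathsf T}:\ x,y\in\mathbb R^k,\ \|x\|_1,\|y\|_1\le2\sqrt m\},\\ \mathcal M_{ij}&=\{Y^{ij}+\xi e_1v_i^{\mathsf T}+\xi'e_av_j^{\mathsf T}:\ a\in\{1,2\},\ |\xi|,|\xi'|\le\sqrt m\}.\end{aligned}$$
We measure the derivatives of $\Phi$ in two ways.

- Let $w=\max_{i\ne j}\mathbb E\sup_{\mathcal N_{ij}}\max_\partial|\partial\Phi|$. Here $\partial$ ranges over products of between one and nine of the operators $\partial_{ai},\partial_{aj}$, $a\le k$.
- Let $W_{ij}=\sup_{\mathcal M_{ij}}\max_\partial|\partial\Phi|$. Here $\partial$ ranges over products of eight of the operators $\partial_{1i},\partial_{2i},\partial_{1j},\partial_{2j}$.

**Lemma S.1.** *Let $\Phi$ be invariant and smooth, with bounded derivatives. For $0<t<1$,*
$$\left|\frac{d}{dt}\mathbb E\Phi(Y_t)\right|\le C\Lambda w+Cd\Lambda^2\sum_{i\ne j}\pi_i\pi_j\,\mathbb EW_{ij},\tag{S.2}$$
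$$\frac{d}{dt}\mathbb E\Phi(Y_t)=\frac{t^3}{72k}\sum_{i\ne j}\ell_i^2\ell_j^2\,\mathbb E\mathcal A_{ij}\Phi(Y_t)+O\big((\Lambda+\sqrt m\,d\Lambda^2)w\big).\tag{S.3}$$

*Proof.* Gaussian integration by parts and $\sum_i\ell_iv_iv_i^{\mathsf T}=I_d$ give
$$\frac{d}{dt}\mathbb E\Phi(Y_t)=\frac1{2t}\sum_i\frac1{k^2}\sum_{a,b}T^i_{ab},\qquad T^i_{ab}=\mathbb E\big[(\xi_i\partial_{ai}-\xi_i^2\partial_{bi}^2)\Phi(Y^i+\xi_ie_av_i^{\mathsf T})\big].$$
Taylor expansion in the symmetric variable $\xi_i$ shows that
$$T^i_{ab}=t\ell_i\,\mathbb E(\partial_{ai}^2-\partial_{bi}^2)\Phi(Y^i)+O(t^2\ell_i^2w).$$
Hence $T^i_{ab}+T^i_{ba}=O(t^2\ell_i^2w)$. By exchangeability, $T^i_{ab}=T^i_{12}$ for distinct $a,b<k$. Only $O(k)$ pairs are not of this form, so
$$\frac{d}{dt}\mathbb E\Phi(Y_t)=\frac1{2t}\sum_iT^i_{12}+O(Lw).\tag{S.4}$$

Let $J=e_2e_1^{\mathsf T}-e_1e_2^{\mathsf T}$. Invariance gives $\nabla\Phi(e^{\theta J}Y)=e^{\theta J}\nabla\Phi(Y)$. Differentiating at $\theta=0$ yields $\partial_{1i}\Phi(Y)=D_{JY}\partial_{2i}\Phi(Y)$. At $Y=Y^i+\xi_ie_1v_i^{\mathsf T}$ we have $JY=JY^i+\xi_ie_2v_i^{\mathsf T}$, and therefore
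$$T^i_{12}=\mathbb E\big[\xi_i\,D_{JY^i}\partial_{2i}\Phi(Y^i+\xi_ie_1v_i^{\mathsf T})\big].$$

Now split $JY^i$ into its summands. The Gaussian summand contributes zero, because $e^{\theta J}\Gamma$ has the same law as $\Gamma$. The summand $JZ_j$ vanishes unless $a_j\in\{1,2\}$. Thus
$$T^i_{12}=\frac1k\sum_{j\ne i}\mathbb E\big[\xi_i\xi_j\,\phi_{ij}(\xi_i,\xi_j)\big],$$
where
$$\phi_{ij}(\xi,\xi')=\mathbb E\,\partial_{2i}\partial_{2j}\Phi(Y^{ij}+\xi e_1v_i^{\mathsf T}+\xi'e_1v_j^{\mathsf T})-\mathbb E\,\partial_{2i}\partial_{1j}\Phi(Y^{ij}+\xi e_1v_i^{\mathsf T}+\xi'e_2v_j^{\mathsf T}).$$

We have $\partial_{\xi'}\phi_{ij}(\xi,0)=0$ because derivatives commute. We also have $\partial_\xi\phi_{ij}(0,\xi')=0$, by exchanging rows 1 and 2. Averaging over the signs retains only the part of $\phi_{ij}$ that is odd in each argument, and this part vanishes to third order on both axes. Taylor's formula in each argument gives
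$$\mathbb E[\xi_i\xi_j\phi_{ij}(\xi_i,\xi_j)]=\frac{t^4\ell_i^2\ell_j^2}{36}\,\bar\phi_{ij},$$
where $\bar\phi_{ij}$ is an average of values of $\partial_\xi^3\partial_{\xi'}^3\phi_{ij}$ on $[-\sqrt m,\sqrt m]^2$.

By definition, $|\bar\phi_{ij}|\le2\mathbb EW_{ij}$. Moving the evaluation points to $Y_t$ within the convex set $\mathcal N_{ij}$ also gives $\bar\phi_{ij}=\mathbb E\mathcal A_{ij}\Phi(Y_t)+O(\sqrt m\,w)$. Substituting these two estimates in (S.4) proves the lemma. ∎

### S.3 Resolvent bounds

**Lemma S.2.** *Let $\mathcal V$ be a finite set of test vectors containing $e_1,\dots,e_k,v_i,v_j$. Suppose that $|G_{xy}|\le K$ for $x,y\in\mathcal V$, where $K\sqrt m\le1/32$. For $Y'\in\mathcal N_{ij}$ and $x,y\in\mathcal V$,*
$$|G'_{xy}|\le2K,\qquad\|G'x\|\le2\max_{y\in\mathcal V}\|Gy\|.$$
*If $Y'\in\mathcal M_{ij}$ and $y\in\{e_1,e_2,v_i,v_j\}$, then $|G'_{xy}|\le Cb_{ij}$, where*
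$$b_{ij}=|G_{xv_i}|+|G_{xv_j}|+\sum_{a\in\{1,2,a_i,a_j\}}|G^{ij}_{xe_a}|.$$

*Proof.* The difference $H'-H$ is a combination of matrices $xy^{\mathsf T}$ with $x,y\in\mathcal V$, and the absolute values of the coefficients sum to at most $8\sqrt m$. The first two bounds follow from $G'=G-G(H'-H)G'$.

For the last bound, expand $G'$ about $G^{ij}$ in the same way. This bounds $|G'_{xy}|$ by twice the largest $|G^{ij}_{xy'}|$ with $y'\in\{e_1,e_2,v_i,v_j\}$. Expanding $G$ about $G^{ij}$ gives, for $h\in\{i,j\}$,
$$|G^{ij}_{xv_h}|\le|G_{xv_h}|+\tfrac18\max\big\{|G^{ij}_{xy'}|:y'\in\{e_{a_i},e_{a_j},v_i,v_j\}\big\}.$$
Take the maximum over $h$ and absorb the terms in $v_i,v_j$ into the left side. ∎

The terms of $b_{ij}$ are small on average. Let $x=e_k$ or $x\in\mathbb R^d$, let $\Phi\ge0$ be invariant, and let $a$ be one of $1,2,a_i,a_j$. Then
$$\sum_i\pi_i|G_{xv_i}|\le\frac{\|Gx\|}{\sqrt d},\qquad\mathbb E\big[\Phi(Y^{ij})|G^{ij}_{xe_a}|\big]\le\frac{\mathbb E\big[\Phi(Y^{ij})\|G^{ij}x\|\big]}{\sqrt{k-1}}.\tag{S.5}$$
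The first bound is (S.1). The second follows from Cauchy-Schwarz, since the first $k-1$ rows are exchangeable and $a_i,a_j$ are independent of $Y^{ij}$.

We will use three scales,
$$\eta_0=d^{-2/3+12\tau},\qquad\rho=d^{-2/3+50\tau},\qquad\eta_1=d^{-2/3-200\tau}.$$
Let $\mathcal E=[z_-/2,z_-]\cup[z_+,3]$. For $E\in\mathcal E$, let $\kappa$ be the distance from $E$ to $[z_-,z_+]$.

**Lemma S.3.** *For $z=E+\mathrm i\eta$ with $E\in\mathcal E$ and $\eta_0\le\eta\le1$, and for test vectors $x,y$,*
$$\|G(z)x\|^2\prec Q:=(\kappa+\eta)^{-1/2},\qquad|G_{xy}(z)|\prec1.$$

*Proof.* For $\eta<\eta'$,
$$|G_{xy}(E+\mathrm i\eta)-G_{xy}(E+\mathrm i\eta')|\le\int_\eta^{\eta'}\|G(E+\mathrm iu)x\|\,\|G(E+\mathrm iu)y\|\,du.\tag{S.6}$$
The integrand is decreasing, so it is controlled by its values at $O(\log d)$ dyadic points. Taking $\eta'=1$ shows that the first claim implies the second.

*The Gaussian case.* At $t=0$ the singular vectors are uniformly distributed, so their squared inner products with $x$ are $\prec1/d$. The kernel of $H$ contributes $O(1)$ to $\|Gx\|^2$. Theorem S.1 and the square-root decay of the Marchenko-Pastur density give
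$$\|Gx\|^2\prec1+\frac1d\sum_{j=1}^d\big(\kappa+\eta+(j/d)^{2/3}\big)^{-2}\le CQ.$$

*Induction on the scale.* The claim is trivial at $\eta=1$. Fix $\delta>0$, small in terms of $\gamma$ and $\tau$. Suppose that the claim holds for all $t$ and all $\eta\ge\bar\eta$. We prove it for $\eta\ge\max(d^{-\delta}\bar\eta,\eta_0)$. A bounded number of such steps completes the proof.

By exchangeability, we may assume that $x=e_k$ or $x\in\mathbb R^d$. Put $K=d^{3\delta}$ and $\mathcal V=\{x,e_1,\dots,e_k,v_i,v_j\}$. Reducing $\eta$ by a factor $d^\delta$ increases $\|Gy\|^2$ by at most a factor $d^{2\delta}$. The induction hypothesis and (S.6) therefore give
$$\|Gy\|^2\le KQ,\qquad|G_{yy'}|\le K\qquad(y,y'\in\mathcal V),\tag{S.7}$$
outside an event whose probability is smaller than any power of $d$.

Fix an integer $p$ and consider the invariant function $\Phi=(1+\|Gx\|^2/Q)^p$. A derivative of $G'x$ of positive order is a sum of terms
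$$\pm\,G'y\cdot(\text{product of entries of }G')\cdot G'_{y'x},$$
in which all vectors other than $x$ come from the directions of differentiation. On the event (S.7), Lemma S.2 and the chain rule give, for derivatives of order between one and nine,
$$|\partial\Phi(Y')|\le C_pK^C\,\Phi(Y')\max_{y'}|G'_{xy'}|\qquad(Y'\in\mathcal N_{ij}).$$
The maximum is over the vectors occurring in $\partial$, and the exponent $C$ does not depend on $p$.

In particular, $\log\Phi$ varies by at most $C_pK^C\sqrt m=o(1)$ on $\mathcal N_{ij}$. So $\Phi(Y')$, $\Phi(Y^{ij})$ and $\Phi(Y_t)$ agree within a factor of two, and $W_{ij}\le C_pK^Cb_{ij}\Phi(Y_t)$. Since $\Phi\ge1$, the exceptional events can be absorbed, and (S.5) gives
$$w\le C_pK^C\,\mathbb E\Phi(Y_t),\qquad\sum_{i\ne j}\pi_i\pi_j\mathbb EW_{ij}\le C_pK^C\sqrt{Q/d}\ \mathbb E\Phi(Y_t).$$

Now $Q\le\eta_0^{-1/2}$, so $d\Lambda^2\sqrt{Q/d}\le d^{-\tau}$. For small $\delta$ and large $d$, (S.2) yields $|\frac{d}{dt}\mathbb E\Phi(Y_t)|\le\mathbb E\Phi(Y_t)$. Gronwall's inequality and the Gaussian case give $\mathbb E\Phi(Y_t)\le e\,\mathbb E\Phi(\Gamma)\le d$. As $p$ is arbitrary, Markov's inequality completes the step. ∎

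**Lemma S.4.** *For $t\in\{0,1\}$, all singular values of $Y_t$ lie in $[z_--\rho,z_++\rho]$ with probability tending to one.*

*Proof.* Theorem S.1 covers $t=0$. For $t=1$, apply Theorem S.2 to the dilation of the matrix formed by stacking $SU$ on $I_d$. Here $R\le\sqrt m$, $\sigma\le1$ and $\sigma_*\le2/\sqrt k$, and we take $u=2\log(k+2d)$. The Gaussian model replaces $SU$ by $\Gamma$. The nonzero eigenvalues are $\pm\sqrt{1+\nu^2}$, where $\nu$ ranges over the singular values of $SU$. Hence every $\nu$ is within $o(1)$ of $[z_-,z_+]$, with probability tending to one.

Take an $\eta_0$-net of $\{E\in\mathcal E:\kappa\ge\rho\}$. A singular value in this set would force $\|G(E+\mathrm i\eta_0)\|_F^2\ge\frac12d^{4/3-24\tau}$ at a point of the net. Lemma S.3 gives $\|G(E+\mathrm i\eta_0)\|_F^2\prec d\rho^{-1/2}=d^{4/3-25\tau}$, which rules this out. ∎

From now on, fix one edge $z_\pm$ and use the corresponding signs. Put
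$$\Psi=d^{-1/3},\qquad\omega=\mp\alpha^{-1/2},\qquad z_0=z_\pm+\mathrm i\eta_0,\qquad\mathcal W=\{z:|z-z_\pm|\le4\rho,\ \operatorname{Im}z\ge\eta_1\}.$$
Write $O_*(B)$ for a quantity that is $\prec d^{C\tau}B$. For a test vector $x$, set $M_x=-1$ if $x\in\mathbb R^k$ and $M_x=\omega$ if $x\in\mathbb R^d$.

**Lemma S.5.** *For $z,z'\in\mathcal W$ and test vectors $x,y$, simultaneously for all $Y'\in\mathcal N_{ij}$,*
$$|G'_{xy}(z)|\prec1,\qquad\|G'(z)x\|^2=O_*(\Psi^{-1}),\qquad G'_{xy}(z)-G'_{xy}(z')=O_*(\Psi).\tag{S.8}$$
*There is also a $c>0$, depending only on $\gamma$, such that*
$$\mathbb E|G_{xx}(z)-M_x|\le d^{-c}.\tag{S.9}$$

*Proof.* The resolvent identity gives
$$\|G(z)x\|\le(1+8\rho/\eta_1)\|G(z_0)x\|,\qquad|G_{xy}(z)-G_{xy}(z')|\le8\rho\,\|G(z)x\|\,\|G(z')y\|.$$
Together with Lemma S.3, these prove (S.8) for $G$. Lemma S.2 extends the first two bounds to $G'$, and the third follows from the second as before.

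For (S.9), take $z_*=z_\pm+\mathrm i\eta_*$ with $\eta_*=d^{-3c}$, and consider $\Phi=|G_{xx}(z_*)-M_x|^2$. We may again assume that $x=e_k$ or $x\in\mathbb R^d$.

First let $t=0$. The normalized trace of the lower block of $G$ is $z$ times the Stieltjes transform of the spectrum of $\Gamma^{\mathsf T}\Gamma$ at $z^2$. Its Marchenko-Pastur counterpart equals $\omega$ at $z_\pm$ and is $\frac12$-Hölder continuous there. The corresponding value for the upper block is $\alpha\omega-(1-\alpha)/z_\pm=-1$. By orthogonal invariance, $G_{xx}(z_*)$ differs from the normalized trace of its block by $O(d^{-1/2}\eta_*^{-1})$ in $L^2$. Theorem S.1 now gives $\mathbb E\Phi(\Gamma)=O(\eta_*)$ for small $c$.

If $c<\gamma/6$, Lemma S.2 applies deterministically at $z_*$ with $K=1/\eta_*$. It gives $w\le CK^C$ and $W_{ij}\le CK^Cb_{ij}$. By (S.2) and (S.5),
$$\left|\frac{d}{dt}\mathbb E\Phi(Y_t)\right|\le CK^C(\Lambda+\sqrt d\,\Lambda^2)\le\eta_*,$$
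provided that $\tau\le1/100$ and $c$ is small. Hence $\mathbb E\Phi(Y_t)=O(\eta_*)$ for all $t$. Finally, (S.6) and Lemma S.3 give $G_{xx}(z_*)-G_{xx}(z_0)\prec\sqrt{\eta_*}$, and (S.8) lets us pass from $z_0$ to $z$. ∎

We may assume that $c\le\min(\gamma/2,1/3)$.

### S.4 Proof of Theorem 1

The displacement of the extreme singular value will be
$$\zeta=\pm\frac{z_\pm L^2}{2\sqrt\alpha}.$$
Fix $r\in\mathbb R$, and let $[E_1,E_2]$ be the interval with endpoints $z_\pm\pm rd^{-2/3}$ and $z_\pm\pm2\rho$. Set $z_q=E_q+t^4\zeta+\mathrm i\eta_1\in\mathcal W$ for $q=1,2$. For a function $\varphi$ of $z$, define
$$\Delta\varphi=\frac1\pi\operatorname{Im}\big(\varphi(z_1)-\varphi(z_2)\big).$$
With $\mathcal L(z)=\operatorname{tr}\log(H-z)$, the quantity
$$X=\Delta\mathcal L=\frac1\pi\int_{E_1}^{E_2}\operatorname{Im}\operatorname{tr}G(E+t^4\zeta+\mathrm i\eta_1)\,dE$$
is a smoothed count of the eigenvalues in a moving interval. Let $f:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$. Steps 1 to 3 show that
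$$\frac{d}{dt}\mathbb Ef(X)=O_*(d^{-c}).\tag{S.10}$$
We use the notation
$$\langle\varphi\rangle=\mathbb E[f'(X)\Delta\varphi],\qquad g=\frac1k\sum_aG_{e_ae_a},\qquad h=\sum_i\pi_iG_{v_iv_i},$$
and write $\approx$ for equality up to $O_*(d^{-c}\Psi)$.

**Step 1: differentiation.** Each derivative of $\mathcal L$ in the directions $\partial_{ai},\partial_{aj}$ is a real polynomial in resolvent entries. By (S.8), every such derivative of $X$ is $O_*(\Psi)$ on $\mathcal N_{ij}$. For $\Phi=f(X)$ it follows that $w=O_*(\Psi)$ and
$$\mathbb E\mathcal A_{ij}\Phi=\langle\mathcal A_{ij}\mathcal L\rangle+O_*(\Psi^2).$$

The motion of $z_1$ and $z_2$ contributes $-4t^3\zeta\langle\operatorname{tr}G\rangle$ to the derivative. We have $\operatorname{tr}G=2kg+(k-d)/z$, and both $\zeta$ and $\Delta(1/z)$ are $O_*(\Psi^2)$. Since $d\Lambda^2=O_*(\Psi^{-1})$, formula (S.3) gives
$$\frac{d}{dt}\mathbb Ef(X)=\frac{t^3d^2\Lambda^2}{72k}\sum_{i\ne j}\pi_i\pi_j\langle\mathcal A_{ij}\mathcal L\rangle-8t^3k\zeta\langle g\rangle+O_*(d^{-c}).\tag{S.11}$$

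We will evaluate the brackets by linearization. Let $P$ be a fixed real polynomial and $\varphi_0$ a bounded real vector. Let $\varphi$ be a vector of functions with $\varphi(z_q)\prec1$ and $\varphi(z_1)-\varphi(z_2)=O_*(\Psi)$. Taylor's formula gives
$$\langle P(\varphi)\rangle=\nabla P(\varphi_0)\cdot\langle\varphi\rangle+O_*\big(\Psi\,\mathbb E\|\varphi(z_1)-\varphi_0\|+\Psi^2\big).\tag{S.12}$$

**Step 2: a relation between $h$ and $g$.** Let $\Theta=d\sum_i\pi_iv_iv_i^{\mathsf T}$, so that $\|\Theta\|\le m/\Lambda$. Let $B$ be the upper right $k\times d$ block of $G$, and put $\Xi=d^{-1}f'(X)(\Delta B)\Theta$. The lower right block of the identity $(H-z)G=I$ gives
$$\mathbb E\operatorname{tr}(Y_t^{\mathsf T}\Xi)=\langle zh\rangle.$$

Write $\Xi_{ai}=e_a^{\mathsf T}\Xi v_i$. The vector $\Theta v_i$ is a multiple of a test vector, so by (S.8) the third derivatives of $\Xi_{ai}$ are $O_*(\|\Theta\|\Psi/d)$. Expand in the symmetric variable $\xi_i$, first to remove $Z_i$ and then to restore it. This gives
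$$\mathbb E\operatorname{tr}(Z_i^{\mathsf T}\Xi)=\frac{t\ell_i}{k}\sum_a\mathbb E\,\partial_{ai}\Xi_{ai}(Y_t)+O_*(\ell_i^2\|\Theta\|\Psi/d).$$
The errors sum to $O_*(m\Psi)$. Integration by parts in $\Gamma$ supplies the same main terms with $1-t$ in place of $t$. Using $\sum_i\ell_iv_i(\Theta v_i)^{\mathsf T}=\Theta$, we obtain
$$\langle zh\rangle\approx\sum_i\frac{\pi_i}k\sum_a\mathbb E\,\partial_{ai}\big[f'(X)\Delta G_{e_av_i}\big].$$

The term in which the derivative falls on $f'(X)$ is $O_*(\Psi^2)$. For the other term, use
$$\partial_{ai}G_{e_av_i}=-G_{e_ae_a}G_{v_iv_i}-G_{e_av_i}^2,\qquad\frac1k\sum_a|G_{e_av_i}|^2=O_*(\Psi^2).$$
It follows that $\langle(z+g)h\rangle\approx0$. Now apply (S.12) and (S.9) to each product $(z+g)G_{v_iv_i}$, at the values $z+g=\pm\sqrt\alpha$ and $G_{v_iv_i}=\omega$. Since $\Delta z=0$, this gives $\pm\sqrt\alpha\,\langle h\rangle+\omega(L/\Lambda)\langle g\rangle\approx0$. That is,
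$$\langle h\rangle\approx\frac{L}{\alpha\Lambda}\langle g\rangle.\tag{S.13}$$

**Step 3: the pair term.** The function $\mathcal A_{ij}\mathcal L$ is a universal polynomial in the $4\times4$ array of entries of $G$ labelled by $e_1,e_2,v_i,v_j$. Each label occurs an even number of times in every monomial. A monomial with an off-diagonal factor therefore has at least two, and its gradient vanishes at any diagonal array.

To find the remaining monomials, suppose that the array is diagonal, with $2\times2$ blocks $D_1$ and $D_2$. Perturb $Y$ by $\sum_{a=1}^2e_a(x_av_i+y_av_j)^{\mathsf T}$, and let $V$ be the $2\times2$ matrix with rows $(x_a,y_a)$. Then $\mathcal L$ changes by $\log\det(I-D_1VD_2V^{\mathsf T})$. When $D_1=D_2=I$, the part of degree eight is
$$-\tfrac14\operatorname{tr}(VV^{\mathsf T})^4=-\tfrac14\big(\|V\|_F^8-4\|V\|_F^4(\det V)^2+2(\det V)^4\big).$$
The coefficients of $x_1^3x_2y_1^3y_2$ and $x_1^3x_2y_1y_2^3$ are $-4$ and $-2$. Multiplying by $3!\,3!$ and restoring the diagonal entries, the diagonal part of $\mathcal A_{ij}\mathcal L$ is
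$$\big(-144\,G_{e_1e_1}^3G_{e_2e_2}+72\,G_{e_1e_1}^2G_{e_2e_2}^2\big)G_{v_iv_i}^2G_{v_jv_j}^2 .$$

Apply (S.12) at the array $\operatorname{diag}(-1,-1,\omega,\omega)$. The diagonal deviations are bounded by (S.9). By exchangeability, (S.1) and (S.8), the expected absolute values of the off-diagonal entries are $O_*(\Psi)$ after summation against $\pi_i\pi_j$. Exchangeability also gives $\langle G_{e_ae_a}\rangle=\langle g\rangle$. Hence
$$\sum_{i\ne j}\pi_i\pi_j\langle\mathcal A_{ij}\mathcal L\rangle\approx\sum_{i,j}\pi_i\pi_j\Big(288\,\omega^4\langle g\rangle-144\,\omega^3\langle G_{v_iv_i}+G_{v_jv_j}\rangle\Big).$$
We have added the terms $i=j$, whose total weight is at most $1/(d\Lambda)$. By (S.13), the right side is
$$\approx288\,\frac{L^2}{\Lambda^2}\Big(\omega^4-\frac{\omega^3}\alpha\Big)\langle g\rangle=\pm288\,\frac{L^2}{\Lambda^2}\,\alpha^{-5/2}z_\pm\langle g\rangle .$$
Up to $O_*(d^{-c})$, the first term of (S.11) therefore equals
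$$\pm4t^3kL^2\alpha^{-1/2}z_\pm\langle g\rangle=8t^3k\zeta\langle g\rangle.$$
It cancels the second term, which proves (S.10). Since $c$ depends only on $\gamma$, we can choose $\tau$ so that the error in (S.10) tends to zero. The values of $\mathbb Ef(X)$ at $t=0$ and $t=1$ then differ by $o(1)$.

**Step 4: removing the smoothing.** Let $t\in\{0,1\}$, let $\nu_t$ be the extreme singular value of $Y_t$ at the chosen edge, and put
$$R_t=\pm d^{2/3}(\nu_t-z_\pm-t^4\zeta).$$
Fix $\theta>0$. Suppose that $R_t>r+\theta$ and that the event of Lemma S.4 holds. Then $\nu_t$ lies in the moving interval, at distance much greater than $\eta_1$ from its endpoints. So $X\ge1-o(1)$.

Suppose instead that $R_t\le r-\theta$. Then every eigenvalue of $H$ is at distance at least $\theta d^{-2/3}$ from the moving interval. By Lemma S.3,
$$X\le C\rho\eta_1\Big(\frac{\rho}{\theta d^{-2/3}}\Big)^2\|G(z_0)\|_F^2\prec d^{-50\tau}.$$
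Consequently
$$\Pr(R_t\le r-\theta)-o(1)\le\mathbb Ef(X)\le\Pr(R_t\le r+\theta)+o(1).$$

By (2), $R_0$ has a continuous limiting distribution. Letting $\theta\downarrow0$ shows that $R_1$ has the same limit. Since $\zeta=O(d^{-2/3+2\tau})$ and $z_\pm^2+2z_\pm\zeta=\mu_\pm$, squaring gives
$$\pm(\nu_1^2-\mu_\pm)=2z_\pm d^{-2/3}\big(R_1+o_p(1)\big).$$
The same relation holds for $\nu_0$ and $R_0$, with $z_\pm^2$ in place of $\mu_\pm$. The theorem now follows from (2). ∎

### S.5 Proof of Theorem 2

By Theorem 1, $\lambda_{\max}-1=2\sqrt\alpha+\alpha+o_p(1)$ and $1-\lambda_{\min}=2\sqrt\alpha-\alpha+o_p(1)$. As in Ahfock et al. (2022), it follows that $\psi(\epsilon)=\Pr(\lambda_{\max}\le1+\epsilon)+o(1)$ uniformly in $\epsilon$. Since $F_1$ is continuous, the distribution functions in Theorem 1 converge uniformly. This gives the two probability formulas.

The corrected formula is a translate of $\widehat\psi$ by $\alpha^{-1}z_+^{2/3}d^{2/3}L^2$ in the argument of $F_1$. Their uniform distance tends to zero exactly when this translation does, that is, when $dL=o(d^{2/3})$. ∎

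### S.6 Proof of Theorem 3

Let $\widetilde U$ be the matrix formed by stacking $s$ copies of $U/\sqrt s$. Its columns are orthonormal, and its leverage scores are the numbers $\ell_i/s$. The matrix $(S_1,\dots,S_s)$ is a Clarkson-Woodruff sketch, and $SU=(S_1,\dots,S_s)\widetilde U$.

Suppose that $m_d/s=o(d^{-1/3})$. For every sequence of datasets in $\mathcal D_d$, the matrix $\widetilde U$ eventually satisfies Assumption 1 with $\gamma=1/4$. Its squared leverage scores sum to $o(d^{2/3})$, so Theorem 2 gives convergence. As the sequence is arbitrary, the convergence is uniform over $\mathcal D_d$.

Conversely, suppose that $m_d/s\ge\theta d^{-1/3}$ along a subsequence, for some $\theta>0$. Let $A$ consist of $r=\lceil d^{1/3}/(\theta s)\rceil$ stacked copies of $I_d$. Its leverage scores equal $1/r\le m_d$, so $A\in\mathcal D_d$. Since $d^{1/3}/(\theta s)\ge1/m_d\ge1$, we have
$$d^{1/3}/\theta\le rs\le2d^{1/3}/\theta .$$
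All leverage scores of $\widetilde U$ equal $1/(rs)$. Assumption 1 therefore holds with $\gamma=1/4$ for large $d$, while the squared scores sum to at least $\theta d^{2/3}/2$. By Theorem 2, the approximation fails along this subsequence. ∎
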